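# Limits of entropy estimation from Lempel-Ziv match lengths: growing alphabets and sparse spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the entropy rate of a source can be estimated by an arbitrary function of $k$ Lempel-Ziv match lengths, computed with window length $n$. This covers the two estimators studied by Gao, Kontoyiannis and Bienenstock, as well as their bootstrap. For Markov chains on $q$ states with mixing time at most $\log n$, we prove that the minimax error is
$$(1+o(1))\,\frac{(\log q)^2}{2\log n},$$
provided that $\log\log(nk)\ll\log q\ll\log n$ and $k\ge(\log n)^3$. On the same class the plug-in estimator has error at most $n^{-1/2+o(1)}$. The lower bound comes from two chains with different entropies whose entire match-length sequences can be coupled to agree with high probability. We also construct pairs of sparse binary spike trains, depending on $n$, whose match lengths agree over stretches of up to about $\exp\sqrt{\log n}$ bursts. Their entropies differ by a constant factor, and each of the two estimators is asymptotically exact for one of them.

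## 1 Introduction

The entropy of a process is reflected in the lengths of the strings that it repeats [15][11]. Gao, Kontoyiannis and Bienenstock [4][5] apply this principle to spike trains. They compute a sequence of match lengths, average it in two ways (the first is from [10]), and resample it to obtain standard errors. They identify slow convergence as the main weakness of the method: the variance can be reduced by taking more matches, but a bias of order $1/\log n$ remains.

One might hope to remove this bias by making better use of the match lengths. Their spread, their correlations and their rare extreme values all carry information that an average ignores. We show that this hope fails for Markov chains whose number of states lies between a large power of $\log(nk)$ and a small power of $n$. We find the best possible error, with its constant, when the number of states is well inside this range. The lower bound extends to any fixed number of window lengths, each at least a large power of the number of states. For sparse binary spike trains and a limited number of matches, we show that the whole gap between the two estimators of [4] can be impossible to resolve. These are worst-case results, in which the sources depend on $n$.

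Earlier analyses, such as [13][5], describe the match lengths of a fixed source, or particular averages of them. Jiao, Han, Fischer-Hwang and Weissman [9] show that code lengths are suboptimal entropy estimators on large alphabets, which again concerns estimators of a prescribed form. Lower bounds for estimators that see all the data are known for countable alphabets [3][14], large finite alphabets [16], and Markov chains with many states [6]. They do not give our result, since our sources are easy to learn from the data. We know of no earlier lower bound that separates arbitrary functions of the match lengths from functions of the data.

We borrow the idea of hiding entropy in distributions with equal power sums from the literature on large alphabets [12][16][1]. The new step is a coupling that makes the whole match-length sequence depend on the hidden distribution only through those sums. Our upper bound uses classical coding and recurrence arguments [15]. It is attained by a phrase count, a statistic applied to spike trains in [2].

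## 2 The Methods

### 2.1 Match-Length Estimators

Logarithms are natural. Let $\{X_t\}$ be a stationary process on a finite alphabet, with entropy rate $H$, and write $X_i^j=(X_i,\dots,X_j)$. For a window length $n$, let
$$L_i^n=1+\sup\{l\ge0:\ X_i^{i+l-1}=X_{i-u}^{i-u+l-1}\text{ for some }1\le u\le n\}.$$
The estimators of [4] are
$$\hat H_{n,k}=\Big[\frac1k\sum_{i=1}^k\frac{L_i^n}{\log n}\Big]^{-1},\qquad \tilde H_{n,k}=\frac1k\sum_{i=1}^k\frac{\log n}{L_i^n}.$$
By a *match-length estimator* we mean any function, possibly randomized, of $L=(L_1^n,\dots,L_k^n)$. It may depend on $n$, $k$ and the alphabet size.

The *mixing time* of a Markov chain is the least $t$ for which any two rows of its $t$-step transition matrix are within total variation distance $1/2$. Let $\mathcal M(q,n)$ be the class of stationary first-order Markov chains with at most $q$ states and mixing time at most $\log n$.

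**Theorem 1** *For every $\epsilon\in(0,1)$ and integer $r\ge1$ there is a constant $C$ with the following property. Let $n_1,\dots,n_r$ be window lengths with maximum $n$, let $k\ge1$ and $q\ge2$, and suppose that*
$$(\log nk)^C\le q\qquad\text{and}\qquad q^C\le\min_j n_j. \tag{1}$$
*Put $\Gamma=(\log q)^2/\sum_j\log n_j$. Then $\mathcal M(q,n)$ contains two irreducible aperiodic chains, with entropy rates $H_0$ and $H_1$, such that:*

*(i) $H_1-H_0\ge(1-\epsilon)\Gamma$.*

*(ii) The chains can be coupled so that their arrays $(L_i^{n_j}:1\le i\le k,\ 1\le j\le r)$ are identical with probability at least $1-1/n$.*

*(iii) If also $\Gamma\ge C\log\log(nk)$, both chains can be taken to be i.i.d.*

Before the proof, which occupies Section 3, we note three consequences.

1. Irreducible aperiodic chains satisfy the Doeblin condition of [4][10]. Both estimators are therefore consistent on each of these sources.
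2. Condition (1) allows $k$ to be far larger than $n$, so the obstruction is not a shortage of matches.
3. Suppose that a confidence interval computed from these arrays has 95% coverage throughout $\mathcal M(q,n)$. Then on our chains its length is at least $(1-\epsilon)\Gamma$ with probability at least $0.9-1/n$. This applies to every bootstrap of the match lengths.

### 2.2 Bias and Variance

Define the minimax error
$$R(q,n,k)=\inf_F\ \sup_{\mathcal M(q,n)}E\,|F(L)-H|,$$
where $F$ ranges over match-length estimators. To construct a good estimator, parse the data by setting $i_1=1$ and $i_{a+1}=i_a+\max(L_{i_a}^n-1,\,1)$. Let $z$ be the number of indices $a$ with $i_a\le k$, and put
$$H^*=\frac zk\Big(\log n-\frac12\log q\Big).$$
From now on we write $h=\log q$ and $T=\log n$.

**Theorem 2**

*(i) There are absolute constants $c,n_0$ such that, for $q\ge2$, $n\ge\max(q^4,n_0)$ and every chain in $\mathcal M(q,n)$,*
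$$E|H^*-H|\le\frac{h\,(h+8\log T)}{2\,(T-h-4\log T)}+c\Big(\frac1T+\frac Tk+h\sqrt{\frac Tk}\Big).$$

*(ii) If $n\to\infty$, $\log\log(nk)=o(\log q)$, $\log q=o(\log n)$ and $k\ge(\log n)^3$, then*
$$R(q,n,k)=(1+o(1))\,\frac{(\log q)^2}{2\log n}.$$

We will see in Section 3.4 that $\hat H_{n,k}$ and $\tilde H_{n,k}$ both have worst-case error asymptotically at least twice this value.

*Proof.* Let $\iota_t=-\log P(X_t\mid X_{t-1})$ and $S=\sum_{t=1}^k\iota_t$, so that $ES=kH\le kh$. We compare $S$ with $z$ in both directions.

Given $X_{-\infty}^0$, the string $X_1^k$ is determined by the starting points of its phrases, together with a lag or a single letter for each phrase. So the number of strings compatible with a given value of $z$ is at most
$$\binom kz(2n)^z\le e^{k/T}(2nT)^z.$$
The conditional probability of $X_1^k$ is $e^{-S}$. Hence $\xi=S-z\log(2nT)-k/T$ satisfies $Ee^\xi\le k$, and
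$$S\le z(T+\log 2T)+k/T+\xi^+,\qquad E\xi^+\le\log(1+k). \tag{2}$$

For the other direction, put $\sigma=T-h-4\log T>0$. Call position $i$ *poor* if $L_i^n\le T^2$ and $\sum_{t=i+1}^{i+L_i^n-1}\iota_t<\sigma$.

A fixed word starts at $i$ and at none of the $n$ preceding positions with probability at most $1/n$. Indeed, for $n$ consecutive values of $i$ these events are disjoint and equally likely. For each length, at most $qe^\sigma$ words have conditional probability above $e^{-\sigma}$ given their first letter. Thus $i$ is poor with probability at most $T^2qe^\sigma/n=T^{-2}$.

Among the first $z-1$ phrases, at most $k/(T^2-1)$ have $L_{i_a}^n>T^2$. Each of the others either starts at a poor position or satisfies $\sum_{t=i_a+1}^{i_{a+1}}\iota_t\ge\sigma$. These ranges of $t$ are disjoint and lie in $[1,k]$. Therefore
$$S\ge\sigma z-\zeta,\qquad\text{where }\zeta\ge0\text{ and }E\zeta\le T+3k/T. \tag{3}$$
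Together, (2) and (3) give
$$|S-kH^*|\le z\,(h/2+4\log T)+k/T+\xi^++\zeta,\qquad Ez\le(kh+E\zeta)/\sigma.$$
Since $h/2+4\log T\le\sigma$, the bound in (i) follows with $S/k$ in place of $H$.

Finally, $P(\iota_t>u)\le qe^{-u}$, so $E\iota_t^2=O(h^2)$. Ibragimov's inequality [8] states that $|\mathrm{Cov}(A,B)|\le2\phi^{1/2}\|A\|_2\|B\|_2$, where $\phi$ is the uniform mixing coefficient between $A$ and $B$. For $\iota_0$ and $\iota_t$ we have $\phi\le2^{-\lfloor(t-1)/T\rfloor}$. Thus
$$\mathrm{Var}\,S=O(kTh^2), \tag{4}$$
which completes (i).

Part (i) gives the upper bound in (ii). For the lower bound, apply Theorem 1 with $r=1$. Whenever the coupled sequences agree, the two errors of any estimator add up to at least $H_1-H_0$. So under (1),
$$R(q,n,k)\ge(1-\epsilon)(1-1/n)\,\frac{h^2}{2T}. \tag{5}$$
The hypotheses of (ii) imply (1) eventually, for every fixed $\epsilon$. □

For comparison, consider the plug-in estimate of $H(X_1\mid X_0)$ from $n$ transitions. Its bias is $O(q^2\log n/n)$ for every stationary chain on $q$ states [6, Theorem 2]. It never exceeds $n^{-1}\sum_{t=1}^n\iota_t$, because the empirical transition matrix maximizes the likelihood. By (4), its mean absolute error on $\mathcal M(q,n)$ is $O(q^2T/n+h\sqrt{T/n})$. This is at most $n^{-1/2+o(1)}$ when $q\le n^{1/4}$.

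Take, for example, $k=n$ and $q$ a large fixed power of $\log n$. By (5), every match-length estimator has worst-case error at least of order $(\log\log n)^2/\log n$, while the plug-in converges at nearly the parametric rate.

## 3 Markov Chains with the Same Match Lengths

Suppose that $\{U_t\}$ is i.i.d. and uniform on $Q$ letters, with $Q^m\ll n\ll Q^{m+1}$. Then nearly all match lengths equal $m+1$. We can attach further information to the letters without changing this, as long as every word of length $m$ still appears in the window.

The difficulty is that, for large $k$, many longer matches are observed, and their statistics could reveal what was attached. We show that these matches form small clusters determined by $U$ alone. We then choose attached symbols whose equalities within any small cluster have the same law under both sources.

### 3.1 The Hidden Symbols

**Lemma 1** *Let $D\ge2$ be an integer. For each integer $N\ge D^{10}$ there is a probability vector $\rho_N$ such that:*

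*(i) all its entries are at least $1/(2N)$;*

*(ii) $(1-1/D)\log N\le H(\rho_N)\le\log 2N$;*

*(iii) for each $1\le a<D$, the power sum $\sum_v\rho_N(v)^a$ does not depend on $N$.*

*Proof.* For $1\le a<D$, let $f_a$ be the polynomial of degree $a$ with
$$f_a(1-\cos\theta)=(\cos a\theta-1)/a.$$
These polynomials vanish at $0$ and span the same space as $x,\dots,x^{D-1}$. The Chebyshev polynomial of degree $a$ has second derivative bounded by $a^2(a^2-1)/3$ on $[-1,1]$. Hence $|f_a''|\le D^3/3$ on $[0,2]$.

Let $\theta_i=\pi(i-\frac12)/D$ for $1\le i\le D$. For $c\in\mathbb R^{D-1}$ put
$$\theta_i(c)=\theta_i-\frac2D\sum_{a=1}^{D-1}c_a\sin a\theta_i,\qquad x_i(c)=1-\cos\theta_i(c).$$
We have $|\theta_i(c)-\theta_i|\le2\|c\|_\infty$ and $\sum_i\sin a\theta_i\sin a'\theta_i=(D/2)\,1_{\{a=a'\}}$. Taylor's formula in $\theta$ therefore gives
$$\sum_if_a(x_i(c))=\sum_if_a(x_i(0))+c_a+g_a(c),\qquad|g_a(c)|\le2D^2\|c\|_\infty^2,$$
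with $g_a$ continuous. With $\mu=D^2-D$, Taylor's formula at $x=0$ gives
$$Nf_a(\mu/N)=\mu f_a'(0)+e_a,\qquad|e_a|\le\frac{D^3\mu^2}{6N}\le\frac1{8D^2}.$$
The map $c\mapsto-e-g(c)$ sends the cube $\|c\|_\infty\le1/(4D^2)$ into itself. By Brouwer's theorem it has a fixed point $c$.

Take the $D$ numbers $x_i(c)$ together with $N$ copies of $\mu/N$. The sum of $f_a$ over this list is $\sum_if_a(x_i(0))+\mu f_a'(0)$, which does not depend on $N$. Since $f_1(x)=-x$, the list has total $D+\mu=D^2$. Divide it by $D^2$ to obtain $\rho_N$. This proves (iii).

Since $\theta_i(c)\in[1/D,\pi]$, the first $D$ entries of $\rho_N$ are at least $1/(3D^4)$. The other $N$ entries equal $(1-1/D)/N$. This gives (i) and (ii). □

The *equality pattern* of a sample is the partition of its indices according to equal values. For an i.i.d. sample from $\rho$, the probability that it is constant on every block of a given partition is a product of power sums of $\rho$. By Möbius inversion, the equality pattern of fewer than $D$ samples from $\rho_N$ has a law that does not depend on $N$.

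### 3.2 The Two Chains

Put
$$\Lambda=\log(nk),\qquad T_j=\log n_j,\qquad \eta=\frac{\epsilon}{40r},\qquad\Delta=\Big(1-\frac\epsilon2\Big)\Gamma.$$
All inequalities below hold once $C$ is large enough in terms of $\epsilon$ and $r$. Note that (1) then makes $\Lambda$, $h/\log\Lambda$ and each $T_j/h$ as large as we wish.

We first choose $Q$ so that every window falls suitably between two powers of $Q$. Let $y$ be uniform on $[(1+\eta)/h,\ \bar y]$, where $\bar y=(1+2\eta)/h$. Then $T_jy$ is uniform on an interval of length at least $1/\eta$. Its fractional part $\{T_jy\}$ therefore has density at most $1+\eta$. The probability that
$$T_j\Delta\bar y^2+\eta h\bar y\ \le\ \{T_jy\}\ \le\ 1-\eta h\bar y$$
fails for some $j$ is at most
$$(1+\eta)\big[(1-\epsilon/2)(1+2\eta)^2+2r\eta(1+2\eta)\big]\le1-\epsilon/2+9r\eta<1.$$

Fix a value of $y$ for which it holds for every $j$. Set $x=1/y$, $m_j=\lfloor T_j/x\rfloor$ and $Q=\lceil e^x\rceil$. Then
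$$m_j(x+\Delta)+\eta h\le T_j\le(m_j+1)x-\eta h.$$
Also $Q\ge e^x\ge\sqrt q$ and $1\le m_j\le2T/h\le\Lambda-1$, so $Q^{m_j}\le e^{m_jx+1}$. It follows that
$$n_jQ^{-m_j-1}\le q^{-\eta},\qquad n_jQ^{-m_j}e^{-m_j\Delta}\ge q^\eta/e. \tag{6}$$

The entropy $\Delta$ that we want to hide per letter may be much smaller than one. We therefore release it in widely spaced symbols. Let $d=\lfloor\eta h/(2\Delta)\rfloor$ and $\gamma=1/(\eta d)$. Then
$$\frac{\eta T}{4h}\le d\le\frac Th,\qquad\frac{\eta h}4\le d\Delta\le\frac{\eta h}2,\qquad\frac{m_j}d\le\frac8\eta,\qquad\frac1\Lambda\le\gamma\le\frac12. \tag{7}$$

Let $\{Y_t\}$ be the following stationary *clock* on $\{0,\dots,d\}$. From a positive state it decreases by one. From $0$ it jumps to $d$ with probability $\gamma$, and otherwise stays at $0$. Call a visit to $d$ a *tick*. Ticks are more than $d$ steps apart and have frequency $1/((1+\eta)d)$.

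Next put
$$\ell=1+\max_jm_j,\qquad s=\lceil2\Lambda\rceil,\qquad D=2\ell s+1,\qquad N_0=D^{10},\qquad N_1=\lfloor e^{d\Delta}/2\rfloor.$$
We have $\Lambda\le D\le\Lambda^3$ and $N_0\le N_1$. For $b\in\{0,1\}$, let $\{V_t\}$ be i.i.d. with law $\rho_{N_b}$, and let $\{U_t\}$ be i.i.d. and uniform on $Q$ letters. Take $U,V,Y$ independent. Chain $b$ is
$$X_t=\begin{cases}(U_t,Y_t,V_t)&\text{if }Y_t=d,\\ (U_t,Y_t)&\text{otherwise.}\end{cases}$$

This is an irreducible aperiodic Markov chain. Every value of $V_t$ has probability at least $e^{-d\Delta}\ge q^{-\eta/2}$. So the number of states is at most
$$Q(d+q^{\eta/2})\le4q^{1/(1+\eta)+\eta/2}\le q.$$

From any state, the clock is at $0$ after $d$ steps with probability at least $(1-\gamma)^d\ge e^{-2/\eta}$. In that case $X_d$ is uniform on a fixed set of $Q$ states. The mixing time is therefore at most $d\lceil e^{2/\eta}\rceil\le T$, and both chains belong to $\mathcal M(q,n)$.

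### 3.3 Short and Long Matches

**Lemma 2** *For either chain, with probability at least $1-1/(3n)$ we have $L_i^{n_j}\ge m_j+1$ for all $1\le i\le k$ and $1\le j\le r$.*

*Proof.* Fix $j$, write $m=m_j$, and let $w$ be a word of length $m$ with positive probability. It contains $a\le m/d+1$ ticks.

From any state at time $0$, the clock can reach any prescribed state at time $2d+1$ by counting down, waiting, and jumping at most once. So, whatever the past, $X_{2d+1}^{2d+m}=w$ with probability at least
$$\gamma^{a+1}(1-\gamma)^{2d+m}\,Q^{-m}e^{-ad\Delta}\ \ge\ \Lambda^{-c}\,q^{\eta/2}/n_j.$$
Here we used (6) and (7), and $c$ depends only on $\eta$.

A window of length $n_j$ contains at least $n_j/(6\Lambda)$ disjoint blocks of length $2d+m$. It therefore misses $w$ with probability at most $\exp(-\Lambda^{-c-1}q^{\eta/2}/6)\le e^{-\Lambda^2}$. There are at most $q^m\le n^2$ words. A union bound over words, positions and windows gives $rkn^2e^{-\Lambda^2}\le1/(3n)$. □

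Call two integer intervals $B,B'$ a *candidate pair* if, for some $j$, both have length $m_j+1$ and their left endpoints are at distance between $1$ and $n_j$. The intervals may overlap. The pair is a *link* if $U$ spells the same word on both.

The *clusters* are the classes of the smallest equivalence relation on $\mathbb Z$ under which all points of $B\cup B'$ are equivalent, for every link. They depend only on $U$.

**Lemma 3** *With probability at least $1-1/(3n)$, every cluster that meets $[1,k]$ has fewer than $D$ points.*

*Proof.* Say that a candidate pair *extends* a set $W$ if $B$ meets $W$ and $B\cup B'\not\subseteq W$. Fix $W$ with $|W|<D$, and condition on the values of $U$ on $W$. For each $j$ there are at most $D\ell$ choices of $B$. There are then two cases.

- The interval $B'$ is disjoint from $W\cup B$. There are at most $2n_j$ choices, and each is a link with probability $Q^{-m_j-1}$.
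- The interval $B'$ meets $W\cup B$. There are at most $2D\ell$ choices. Each is a link with probability at most $1/Q$, because the letter at some position outside $W$ must equal the letter at a different position.

By (6), the conditional expected number of links extending $W$ is at most
$$rD\ell\,\big(2q^{-\eta}+2D\ell\,q^{-1/2}\big)\le1/e. \tag{8}$$

Suppose that the cluster of $i$ has at least $D=2\ell s+1$ points. Start with $W=\{i\}$. While $|W|<D$, some link extends $W$, and we add its two intervals to $W$. Each step adds at most $2\ell$ points, so there is a sequence of $s$ successive extensions.

The links already in such a sequence depend only on the values of $U$ on the current set $W$. Applying (8) repeatedly, the expected number of sequences of length $s$ is at most $e^{-s}$. A union bound over $i$ gives $ke^{-s}\le1/(3n)$. □

### 3.4 Proof of Theorem 1

The entropy rate of chain $b$ is $\log Q+H_Y+H(\rho_{N_b})/((1+\eta)d)$, where $H_Y$ is the entropy rate of the clock. By Lemma 1,
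$$H_1-H_0\ge\frac{(1-1/D)(d\Delta-\log4)-11\log D}{(1+\eta)d}\ge(1-2\eta)\Delta\ge(1-\epsilon)\Gamma.$$
The middle step uses $d\Delta\ge\frac14\eta C\log\Lambda$ and $\Lambda\le D\le\Lambda^3$. This proves (i).

For (ii), use the same $U$ and $Y$ in both chains. Suppose that $X_i^{i+l-1}=X_{i-u}^{i-u+l-1}$ with $l\ge m_j+1$ and $1\le u\le n_j$. Then $U$ also agrees on these two intervals. They are covered by successive overlapping links, so both lie in the cluster of $i$. Consequently $\max(L_i^{n_j},m_j+1)$ is a function of $U$, $Y$ and the equality pattern of $V$ on the cluster of $i$. It is the same function for both chains.

Condition on $U$ and $Y$, and suppose that the event of Lemma 3 holds. Clusters are disjoint, so their equality patterns are independent. By Lemma 1, the pattern on each cluster meeting $[1,k]$ has the same law for both chains. We may therefore couple the two sequences $V$ so that all these patterns agree.

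By Lemma 2, taking the maximum with $m_j+1$ changes no entry of either array, except with probability $2/(3n)$. The total probability of disagreement is at most $1/n$.

For (iii), omit the clock, set $d=1$ in the definition of $N_1$, and let $X_t=(U_t,V_t)$. Now $\frac12C\log\Lambda\le\Delta\le h/C$. So again $N_0\le N_1$, there are at most $q$ letters, and $H(\rho_{N_1})-H(\rho_{N_0})\ge(1-2\eta)\Delta$. Every word of length $m_j$ has probability at least $Q^{-m_j}e^{-m_j\Delta}$, so (6) gives Lemma 2 as before. Lemma 3 and the coupling are unchanged. □

When $r=1$, the event of Lemma 2 implies
$$\hat H_{n,k}\le\tilde H_{n,k}\le\frac{T}{m_1+1}\le\log Q\le H_0.$$
On chain 1, both estimators thus fall short by at least $(1-\epsilon)h^2/T$ with high probability. This is the factor of two mentioned after Theorem 2.

## 4 Results for Spike Trains

A binary spike train has only two letters. But when spikes are rare, the time of the next spike carries a great deal of information, and it can play the part of a letter from a large alphabet.

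**Theorem 3** *Fix an integer $m\ge1$. Let $T=\log n$ and $p=\exp\{-(T+T^{2/3})/(m+1)\}$. For each large $n$ there are two stationary binary Markov chains of order $O(\log n)$, satisfying the Doeblin condition and having the same firing rate, with the following properties. If $n\to\infty$, $kp\to\infty$ and $kp\le e^{\sqrt T}$, then:*

*(i) Their entropy rates satisfy $H_0\sim pT/(m+1)$ and $H_1\sim pT/m$.*

*(ii) They can be coupled so that their sequences $(L_1^n,\dots,L_k^n)$ are identical with probability tending to one.*

*(iii) Under either chain, $\hat H_{n,k}/H_0\to1$ and $\tilde H_{n,k}/H_1\to1$ in probability.*

Both trains fire in bursts, and $kp$ is asymptotically the number of bursts among the $k$ positions. The match lengths cannot tell us which estimator to believe: $\hat H_{n,k}$ is right for one train and $\tilde H_{n,k}$ for the other. On at least one of the trains, any match-length estimator has relative error at least $1/(2m+1)-o(1)$ with probability at least $1/2-o(1)$. In contrast, two complete bursts of raw data distinguish the trains with probability tending to one.

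*Proof.* Put $\sigma=T^{2/3}$ and $\nu=kp$. Let $K$ be the largest integer with $(2^K/p)^m\le ne^{-\sigma}$.

A *burst* consists of a 1, then $K$ pairs each equal to 01 or 10, and then another 1. Its length is $b=2K+2$. Burst $j$ is followed by a gap of $3+G_j$ zeros, where the $G_j$ are independent with $P(G_j=g)=p(1-p)^g$ for $g\ge0$. In train 0 every pair is 01. In train 1 the pairs are chosen by independent fair coins.

No burst contains 000, so the last $b+5$ symbols determine the position within a cycle. The stationary versions are thus Markov of order at most $b+5$. They are irreducible and aperiodic, which gives the Doeblin condition. Their firing rates are equal, since every burst has $K+2$ spikes.

The cycle length $\tau=b+3+G$ has mean asymptotic to $1/p$, and $H(G)=\log(1/p)+O(1)$. Hence $H_0=H(G)/E\tau$ and $H_1=(H(G)+K\log2)/E\tau$ satisfy (i).

Give the two stationary trains the same burst onsets $s_j$, indexed so that $s_0\le0<s_1$. Write $\tau_j=s_{j+1}-s_j$. The gaps remain independent, and only $G_0$ changes its law. It has the length-biased probabilities $(b+3+g)p(1-p)^g/E\tau$. These are at most $p$, because $g(1-p)^g\le(1-p)/p$. Also, $pG_0$ is bounded in probability.

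Since $k=o(n)$, with probability tending to one we have
$$s_{\lfloor2\nu\rfloor}>k,\qquad s_{-\lceil2np\rceil}<-n,\qquad s_{-\lceil np/2\rceil}>k-n,\qquad\max_{-1\le j\le2\nu+m}G_j\le\frac{2\log\nu}p. \tag{9}$$
Let $j(i)$ be the index of the first burst that ends at or after time $i$. We claim that, with probability tending to one,
$$L_i^n=s_{j(i)+m}-i+1\qquad\text{for all }1\le i\le k. \tag{10}$$
This proves (ii), because the right side depends only on the onsets. Write $j=j(i)$, so that $0\le j\le2\nu$ under (9).

Suppose first that $X_i^{s_{j+m}}$ has a match. This word contains $m$ complete gaps. Hence
$$(G_j,\dots,G_{j+m-1})=(G_{j'},\dots,G_{j'+m-1})$$
for some $-\lceil2np\rceil\le j'<j$. Revealing the gaps in increasing order shows that each such equality has probability at most $p^m$. The union over $j$ and $j'$ has probability $O(\nu np^{m+1})=O(\nu e^{-\sigma})\to0$.

Next, $X_i^{s_{j+m}-1}$ lies inside the word formed by bursts $j,\dots,j+m-1$ and gaps $j-1,\dots,j+m-1$. Condition on all bursts and gaps of index at least $-1$, and assume the last bound in (9). Among the cycles $-\lceil np/2\rceil,\dots,-2$, choose at least $np/(3(m+1))$ disjoint groups of $m+1$ consecutive cycles.

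A group contains our word if its last $m$ bursts and the $m-1$ gaps between them are the required ones, and its first and last gaps are long enough. For either train this has probability at least
$$2^{-Km}p^{m-1}(1-p)^{G_{j-1}+\dots+G_{j+m-1}}\ge2^{-Km}p^{m-1}\nu^{-4(m+1)}.$$
By the choice of $K$, the expected number of successful groups is at least $e^{\sigma/2}$ for large $n$. The groups are independent, so the probability of failure for some $j$ is at most $(2\nu+1)\exp(-e^{\sigma/2})\to0$. Under (9), all the groups lie in the window of every position $1\le i\le k$. This proves (10).

It remains to average (10). As $i$ runs through the integers with $j(i)=j$, its right side takes the values $A_j+1,\dots,A_j+\tau_{j-1}$, where
$$A_j=\tau_j+\dots+\tau_{j+m-1}-b+1\ge G_j+1.$$
Let $\Phi_j$ be $p^2$ times the sum of these values, and let $\Psi_j$ be the sum of their reciprocals.

For $j\ge2$, the pair $(p\tau_{j-1},pA_j)$ converges in law to $(Z_1,Z_m)$, a pair of independent gamma variables with unit scale and shapes $1$ and $m$. So $\Phi_j$ and $\Psi_j$ converge in law to
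$$Z_1(Z_m+Z_1/2)\qquad\text{and}\qquad\log(1+Z_1/Z_m).$$
The first limit has mean $m+1$. The second has mean $1/m$, since $Z_m/(Z_m+Z_1)$ has density $mu^{m-1}$ on $[0,1]$.

The second moments of $\Phi_j$ are bounded uniformly in $n$, because $p\tau$ has bounded moments of every order. So are those of $\Psi_j$, because
$$\Psi_j\le\log\Big(1+\frac{\tau_{j-1}}{G_j+1}\Big)\qquad\text{and}\qquad E\sqrt{\frac{\tau_{j-1}}{G_j+1}}=O(1).$$
In particular the means converge. Both sequences are $m$-dependent, so Chebyshev's inequality gives the weak law of large numbers for each.

The terms are nonnegative, those with $j=0,1$ are bounded in probability, and $j(k)/\nu\to1$ in probability. Therefore
$$\frac1k\sum_{i=1}^kL_i^n\sim\frac{m+1}p\qquad\text{and}\qquad\frac1k\sum_{i=1}^k\frac1{L_i^n}\sim\frac pm$$
in probability. With (i), this proves (iii). □

## 5 Concluding Remarks

For the classes considered here, slow convergence is caused by reducing the data to match lengths, and no later processing can repair it. In the range of Theorem 2, the best that can be done is to count phrases and replace $\log n$ by $\log n-\frac12\log q$.

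Our bounds do not rule out faster convergence for a fixed source as $n\to\infty$. Theorem 1 needs a growing alphabet, and Theorem 3 needs a vanishing firing rate and a limited number of bursts. We do not know whether the full match-length sequence at a single window permits a polynomial rate for binary Markov chains of a fixed order. Recurrence times, which carry the information in the match lengths at all window lengths, also lie outside the scope of our bounds; see [7] for their use in entropy estimation.
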